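# Graphons with Sparse Gradients: An Efficient Estimator and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sorting-and-smoothing estimator of Chan and Airoldi is motivated by graphons with increasing degrees and sparse gradients. Its analysis also needs a Lipschitz condition, which together with the degree condition forces the gradient to be dense. We remove the Lipschitz condition. We estimate the edge probabilities of a piecewise constant graphon whose degree function has slope bounded below, and whose gradient has $s$ nonzero entries per row on average and at most $r$ in any row. For $10\le s\le\min(r,n^{1/4})$, the minimax mean squared error is $s/n$ up to logarithms. A cubic-time algorithm, based on repeated sorting by denoised degrees, attains $s\min(r,n^{1/4})/n$ up to logarithms. We construct graphons on which no polynomial estimator of polylogarithmic degree improves this by more than logarithmic factors.

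*Keywords:* graphon, sparse gradient, degree sorting, low-degree polynomials, statistical-computational gap.

## 1. Introduction

Estimating a graphon resembles denoising an image whose rows and columns have been shuffled. When the expected degree increases with the latent position, the shuffle can be partly undone by sorting. The sorting-and-smoothing (SAS) algorithm of Chan and Airoldi (2014) does this, and then applies total variation smoothing. Their Theorem 3 states a mean squared error of order $(\log n)/n$ under three assumptions: the graphon is Lipschitz, its degree function is bi-Lipschitz, and its discretized gradient is sparse.

### 1.1 Sparse gradients without continuity

The first two assumptions leave no room for the third. Average an $M$-Lipschitz graphon over a $k\times k$ grid, and suppose its degree function has slope at least $\gamma$. Between consecutive rows, the row mean rises by at least $\gamma/k$, while no entry moves by more than $M/k$. Hence a fraction at least $\gamma/M$ of the entries change.

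A graphon with increasing degrees and a truly sparse gradient must therefore have jumps. Jumps make sorting errors expensive. Empirical degrees locate a node only to within about $n^{-1/2}$, and misplacing a jump by that distance costs $n^{-1/2}$ in squared error. We ask how far this can be improved.

### 1.2 Related work

Earlier work falls into three groups.

The first concerns graphon estimation. Gao, Lu and Zhou (2015) found the minimax rates for blockmodels and Hölder graphons. Singular value thresholding (Chatterjee, 2015) and neighborhood smoothing (Zhang, Levina and Zhu, 2017) are efficient alternatives. The closest result is Theorem 2 of Madrid Padilla and Chen (2018). For graphons with separated degrees and rows of uniformly bounded variation, they show that degree sorting followed by the fused lasso attains $n^{-1/2}\log^{3/2}n$. Their class contains ours when $r$ is bounded, and this is the best earlier guarantee we know for an efficient method on our class. Wei, Madrid-Padilla and Sharpnack (2018) obtain the same exponent under related assumptions.

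The second group refines an ordering by partial row sums. This idea appears in noisy sorting (Mao, Weed and Rigollet, 2018) and for permuted isotonic matrices (Mao, Pananjady and Wainwright, 2020; Liu and Moitra, 2020; Pilliat, Carpentier and Verzelen, 2023). It is also used for graphons that decay away from the diagonal (Janssen and Smith, 2020; Janssen, Lin and Smith, 2026). We borrow it. Those papers impose shape constraints on the entries, whereas here only the full row sums are monotone.

The third group studies computational limits. Schramm and Wein (2022) bound the accuracy of low-degree polynomials through cumulants, and Luo and Gao (2024) apply this method to blockmodels and smooth graphons. We use the same method with a different construction.

### 1.3 Contributions

We give an efficient estimator (Theorem 1), the minimax rate (Theorem 2), and a low-degree lower bound that matches the estimator (Theorem 3). Under the conditions of Section 2, with $s\ge10$ and logarithms omitted, three special cases are as follows.

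| Sparsity of the gradient | Minimax rate | Our estimator, and the lower bound at polylogarithmic degree |
|---|---|---|
| $r$ bounded | $1/n$ | $1/n$ |
| $s=r\le n^{1/4}$ | $s/n$ | $s^2/n$ |
| $s$ bounded, $r=\infty$ | $1/n$ | $n^{-3/4}$ |

The first line improves $n^{-1/2}$ to the optimal exponent without continuity. The second is a quadratic gap in the sparsity. The third shows that total sparsity, which is what Chan and Airoldi assume, does not give their exponent to low-degree methods.

## 2. Graphons with sparse gradients

Let $w:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Put $\Theta_{ij}=w(U_i,U_j)$ for $i\ne j$, and $\Theta_{ii}=0$. Given $U$, the adjacency matrix $G$ has independent entries $G_{ij}\sim\mathrm{Bernoulli}(\Theta_{ij})$ above the diagonal. The degree function is $g(x)=\int_0^1w(x,y)\,dy$.

**Condition 1 (Increasing degrees).** $g(x')-g(x)\ge\gamma(x'-x)$ for all $x<x'$.

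**Condition 2 (Average sparsity).** Each row $w(x,\cdot)$ is constant on the intervals left after removing $J(x)$ jump points, and $\int_0^1J(x)\,dx\le s$.

**Condition 3 (Row sparsity).** For all $x,x'$,
$$J(x)\le r,\qquad |\{y:w(x,y)\ne w(x',y)\}|\le r|x-x'|.$$

The two parts of Condition 3 are the continuous versions of having at most $r$ nonzero horizontal differences and $r$ nonzero vertical differences in each row. They hold with bounded $r$ if the jumps lie on finitely many curves whose absolute slopes are bounded away from $0$ and $\infty$. Setting $r=\infty$ removes the condition.

Let $\mathcal W(s,r)$ be the class of graphons satisfying Conditions 1–3. The slope $\gamma\in(0,1/8]$ is fixed, and $s,r$ may depend on $n$. Constants $c,C>0$ depend at most on $\gamma$, and $n$ is always larger than such a constant. We write $\|\cdot\|$ for the Frobenius norm and
$$L=\log n,\qquad r_n=\min(r,n^{1/4}),\qquad \mathrm{MSE}=n^{-2}\,\mathbb E\|\widehat\Theta-\Theta\|^2 .$$

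As in Gao, Lu and Zhou (2015) and Madrid Padilla and Chen (2018), the target is $\Theta$. This differs from the canonically ordered target of Chan and Airoldi, and a change is necessary. Take $w=\frac12+\frac14\mathbf 1\{x+y>1\}$ and $q(x)=x+x(1-x)/\sqrt n$. The graphons $w$ and $w(q(\cdot),q(\cdot))$ have squared $L^2$ distance of order $n^{-1/2}$. The laws of $U_1$ and $q(U_1)$ have $\chi^2$ divergence $O(1/n)$. By Le Cam's two-point method, the function $w$ cannot be estimated uniformly at a rate faster than $n^{-1/2}$.

## 3. Proposed algorithm

Two nearby rows differ on only a few short intervals of columns. The other columns contribute only noise to the difference of their degrees. A rough ordering of the columns lets us suppress this noise, which gives a better ordering of the rows.

Both stages use the *halving tree* of an ordered list. Its root is the whole list, and each block of size $q\ge2$ is split into its first $\lceil q/2\rceil$ elements and the rest.

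### 3.1 Stage 1: Repeated sorting

Let $A$ be an ordered set of nodes and $B$ a disjoint set. The routine $\mathrm{Sort}(B\mid A)$ has three steps.

1. For each pair $i,k\in B$ and each block $I$ in the halving tree of $A$, form the interval
$$\mathcal C_I=\sum_{l\in I}(G_{il}-G_{kl})+\big[-4\sqrt{|I|L},\,4\sqrt{|I|L}\big].$$
2. For a singleton $I$, let $\Delta_I$ be the point of $\mathcal C_I$ closest to $0$. For a block with children $I',I''$, let $\Delta_I$ be the point of $\mathcal C_I$ closest to $\Delta_{I'}+\Delta_{I''}$.
3. Say that $i$ beats $k$ if $\Delta_A>0$. Order $B$ by increasing number of wins.

Let $T=\lceil\log_2L\rceil$ and $N=\lfloor n/(2T)\rfloor$. Split the nodes into halves of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. In one half, fix disjoint sets $A_1,\dots,A_T$ of size $N$, and order $A_1$ arbitrarily. Run $\mathrm{Sort}(A_{j+1}\mid A_j)$ for $j<T$, and use $A_T$ to sort the entire other half. Repeat with the halves exchanged. Concatenate the two sorted halves, the larger first.

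### 3.2 Stage 2: Smoothing

A *cell* is a product $I\times I'$ of two blocks at the same depth of the halving tree. If both sides are at least 2, the cell can be split into four.

A *tree matrix* $Z$ is obtained by splitting recursively from the full square and filling each terminal cell. A cell is filled either with a constant, at cost $1$, or with a matrix of rank $q\ge1$, at cost $q(|I|+|I'|)$. Let $\mathrm{cost}(Z)$ be $n$ plus the sum of these costs. Using the order from Stage 1, compute
$$\widehat Z\in\operatorname*{argmin}_Z\ \|G-Z\|^2+C_0L\,\mathrm{cost}(Z),\tag{1}$$
where $C_0$ is a large absolute constant. The estimate $\widehat\Theta$ is $\widehat Z$ clipped to $[0,1]$.

This is a dyadic regression tree (Donoho, 1997) with singular value thresholding allowed in its leaves. The low-rank leaves absorb the sorting errors that remain.

### 3.3 Complexity

Each comparison takes $O(n)$ arithmetic operations. Problem (1) is solved from the leaves upward, by choosing in each cell the best of the mean, a truncated singular value decomposition, and a split. The total is $O(n^3)$ operations, counting a $q\times q$ decomposition as $O(q^3)$. The algorithm does not use $s$, $r$ or $\gamma$.

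## 4. Theoretical properties of the algorithm

We treat the stages in turn. All proofs are in the Appendix. An order is *$\delta$-accurate* if $U_i\le U_k+\delta$ whenever $i$ precedes $k$.

### 4.1 Accuracy of repeated sorting

**Lemma 1.** Let $w\in\mathcal W(s,r)$ with $r\ge1$, and let $A,B$ be fixed disjoint sets with $|A|=N$. Suppose that, given $U$, the order of $A$ is independent of the edges between $A$ and $B$. Outside an event of probability $n^{-5}$:

(a) the output of $\mathrm{Sort}(B\mid A)$ is $C\sqrt{L/N}$-accurate;

(b) if $r<\infty$ and the order of $A$ is $\delta$-accurate for some $\delta\ge\delta_*:=Cr^2L/N$, then the output is $\sqrt{\delta_*\delta}$-accurate.

Part (a) is the accuracy of ordinary degree sorting. Part (b) says that each round halves $\log(\delta/\delta_*)$. For bounded $r$, the final error in latent position is therefore $1/n$ up to logarithms.

### 4.2 Accuracy of smoothing

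**Lemma 2.** Outside an event of probability $n^{-5}$, every tree matrix $Z$ with $\|Z\|\le n$, for every order of the nodes, satisfies
$$2|\langle G-\Theta,Z-\Theta\rangle|\le\tfrac12\|Z-\Theta\|^2+C_0L\,\mathrm{cost}(Z).$$
On the same event, for every such $Z$ that competes in (1),
$$\|\widehat Z-\Theta\|^2\le3\|Z-\Theta\|^2+4C_0L\,\mathrm{cost}(Z).$$

**Lemma 3.** Let $\Sigma=\sum_iJ(U_i)$. Suppose that each half is ordered $\delta$-accurately, and that every interval of length $2\delta$ contains at most $m$ of the $U_i$, where $16\le m\le n/4$. Then some tree matrix $Z$ with entries in $[0,1]$ satisfies
$$\|Z-\Theta\|^2+L\,\mathrm{cost}(Z)\le C\big(nL+\Sigma\sqrt m\,L^{3/2}\big).$$
For the true order of all the nodes, the right side can be replaced by $C(nL+\Sigma L^2)$.

Thus an uncertainty of $m$ positions costs only $\sqrt m$ per jump.

### 4.3 Overall rate

**Theorem 1.** For $1\le s\le r\le\infty$ and every $w\in\mathcal W(s,r)$, the algorithm satisfies
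$$\mathrm{MSE}\le C\,\frac{s\,r_n\log^3n}{n}.$$

## 5. Lower bounds

### 5.1 Unrestricted estimators

**Theorem 2.** For $10\le s\le\min(r,n)$,
$$c\,\frac sn\le\inf_{\widehat\Theta}\sup_{w\in\mathcal W(s,r)}\mathrm{MSE}\le C\,\frac{s\log^2n}{n}.$$

Statistically, only the average sparsity matters. The next result shows that the extra factor $r_n$ in Theorem 1 is unavoidable for low-degree methods.

### 5.2 Low-degree estimators

**Theorem 3.** Let $10\le s\le r_n$ and $D\ge1$. If each entry of $\widehat\Theta$ is a polynomial of degree at most $D$ in the entries of $G$, then
$$\sup_{w\in\mathcal W(s,r)}\mathrm{MSE}\ge\frac{c}{D^{12}\log n}\cdot\frac{s\,r_n}{n}.$$
This remains true if the degree function is also required to be Lipschitz, with $1/8\le g'\le5/8$.

The exponents in Theorems 1 and 3 agree whenever $D=n^{o(1)}$.

### 5.3 The hard graphons

The obstacle to a lower bound is Lemma 1: the jumps that make the degrees increase also reveal where the nodes are. We let those jumps report false positions. Nodes in certain short intervals imitate nodes elsewhere, and small hidden patches restore their correct degrees.

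For a small absolute constant $c_0\le1/80$, set
$$a=c_0D^{-4},\quad v=\lfloor r_n/20\rfloor,\quad b=4av,\quad\beta=b/n,\quad\omega=b^2/n,\quad K=v\Big\lfloor\frac{sn}{400\,bv^2}\Big\rfloor .$$
The construction is needed only when $r_n\ge C_1D^4L$ for a large constant $C_1$, and we assume this below. In particular $1\le b\le v/20$.

**Slots.** Place $K$ intervals of length $\beta$, called *slots*, with centers $c_\sigma\in[1/8,3/8]$ spaced $1/(4K)$ apart. On slot $\sigma$ use the coordinate $t_\sigma(x)=4(x-c_\sigma)/\beta\in[-2,2]$. Define
$$\phi(x)=\operatorname{sign}(t)\,\big(1-\big||t|-1\big|\big),\qquad t=t_\sigma(x),\quad x\in\sigma,$$
and $\phi=0$ off the slots. The *apparent position* of $x$ is
$$z(x)=x+\omega\phi(x).$$

**Patches.** For an ordered pair of slots, let
$$\psi_{\sigma\sigma'}(x,y)=\operatorname{sign}(t_\sigma(x))\,\mathbf 1\big\{\big||t_\sigma(x)|-1\big|+|t_{\sigma'}(y)|<1\big\}.$$
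This consists of two diamonds of opposite sign inside $\sigma\times\sigma'$. Its marginals are
$$\int\psi_{\sigma\sigma'}(x,y)\,dy=\tfrac\beta2\phi(x)\mathbf 1\{x\in\sigma\},\qquad\int\psi_{\sigma\sigma'}(x,y)\,dx=0.\tag{2}$$

Divide the slots into $v$ equal *districts*. Independently for each slot $\sigma$ and each district, draw an arc from $\sigma$ to a uniformly chosen slot of that district. Let $A_{\sigma\sigma'}$ indicate the arc $\sigma\to\sigma'$. It has mean $p=v/K$. Define
$$X(x,y)=-a\sum_{\sigma,\sigma'}A_{\sigma\sigma'}\big(\psi_{\sigma\sigma'}(x,y)+\psi_{\sigma\sigma'}(y,x)\big),$$
$$w(x,y)=\tfrac12+\tfrac18\mathbf 1\{z(x)+z(y)>1\}+\tfrac18\mathbf 1\{x+y>\tfrac32\}+X(x,y).\tag{3}$$

**Lemma 4.** The graphon (3) takes values in $[1/4,3/4]$ and has $1/8\le g'\le5/8$. It belongs to $\mathcal W(s,r)$ with probability at least $1-ne^{-v/3}$.

The next lemma says that apparent positions reveal little about slot membership. Write
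$$\pi_i(\sigma)=\mathbb P(U_i\in\sigma\mid z(U_i)),\qquad\Gamma(\sigma,\sigma')=n\,\mathbb E[\pi_1(\sigma)\pi_1(\sigma')],\qquad h=1+K\omega.$$

**Lemma 5.** All entries of $\Gamma$ are at most $C$, and each row has at most $Ch$ nonzero entries. Moreover $hpv\le1$ and $h\le v$.

Let $\mathcal F$ be generated by all the $z(U_i)$ and by all edges having an endpoint with $U_i\ge1/2$. For an edge $e=\{i,j\}$, put $X_e=X(U_i,U_j)$. For a set $\alpha$ of edges, let $\kappa_\alpha$ be the joint cumulant of $X_{12}$ and $(X_e)_{e\in\alpha}$, conditional on $\mathcal F$.

**Lemma 6.** If $c_0$ is small enough, then
$$\mathbb E\sum_{|\alpha|\le D}16^{|\alpha|}\kappa_\alpha^2\le8a^2v^2\beta^2.$$

In comparison, $\mathbb EX_{12}^2$ is of order $a^2Kv\beta^2$. Low-degree polynomials therefore recover only a fraction $O(p)$ of the energy in the patches.

## 6. Conclusion

Increasing degrees and a gradient with boundedly many nonzero entries per row suffice for efficient estimation of the edge probabilities at rate $1/n$, up to logarithms. For $10\le s\le r_n$, the minimax rate depends on the average sparsity. Our estimator and the low-degree bound both carry the further factor $r_n$.

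Theorem 3 is unconditional, but it concerns polynomials. It is evidence of hardness for all efficient algorithms and not a proof of it, and our estimator is not itself a polynomial. We do not determine the computational rate for $s>n^{1/4}$, or under only the first part of Condition 3.

## Appendix: Proofs

We use the following consequence of the Chernoff bound, applied to intervals with endpoints in $n^{-1}\mathbb Z$. For a fixed set $A$ of nodes, with probability at least $1-n^{-6}$,
$$\#\{l\in A:U_l\in I\}\le C(|A||I|+L)\quad\text{for every interval }I.\tag{4}$$

### A.1 Proof of Lemma 1

Fix $i,k\in B$. Put $f=w(U_i,\cdot)-w(U_k,\cdot)$, $d=|U_i-U_k|$ and $F_I=\sum_{l\in I}f(U_l)$. Condition on $U$ and on the order of $A$. By Hoeffding's inequality, $F_I\in\mathcal C_I$ except with probability $2n^{-16}$. Assume this for all pairs and blocks, and assume (4).

Projection onto an interval containing $F_I$ cannot increase the distance to $F_I$. Hence $e_I=|\Delta_I-F_I|$ satisfies
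$$e_I\le8\sqrt{|I|L},\qquad e_I\le e_{I'}+e_{I''},\qquad e_{\{l\}}\le|f(U_l)|.$$
For any family $\mathcal I$ of blocks covering $\{l\in A:f(U_l)\ne0\}$, it follows that
$$e_A\le8\sum_{I\in\mathcal I}\sqrt{|I|L}.\tag{5}$$

We next relate comparisons to orders. Suppose that all pairs with $d>d_0$ are compared correctly. If $U_k>U_i+2d_0$, then $k$ beats every $l\in B$ with $U_l\le U_i+d_0$, including $i$. The node $i$ beats only members of that set. So $k$ has more wins than $i$, and the output is $2d_0$-accurate.

For (a), use (5) with $\mathcal I=\{A\}$. Hoeffding's inequality also gives $|F_A-N(g(U_i)-g(U_k))|\le C\sqrt{NL}$ for all pairs, except with probability $n^{-6}$. By Condition 1, we can take $d_0=C\sqrt{L/N}$.

For (b), apart from finitely many points, the support of $f$ consists of at most $2r+1$ intervals $H$ of total length at most $rd$. Almost surely no $U_l$, $l\in A$, is one of the exceptional points.

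For each $H$, consider the shortest stretch of the order containing all nodes with $U_l\in H$. Every node in the stretch lies within $\delta$ of $H$. By (4), its length $q$ is at most $CN(|H|+\delta)$. A stretch of length $q$ is covered by two blocks of size at most $2q$. By (5) and Cauchy–Schwarz,
$$e_A\le Cr\sqrt{NL}\,(\sqrt d+\sqrt\delta).$$

Since $\int f^2\le rd$, Bernstein's inequality bounds $|F_A-N\int f|$ by $C(\sqrt{NrdL}+L)$ for all pairs, except with probability $n^{-6}$. Therefore
$$|\Delta_A-N(g(U_i)-g(U_k))|\le C_2r\sqrt{NL}\,(\sqrt d+\sqrt\delta).$$
Take $\delta_*=(4C_2/\gamma)^2r^2L/N$. The right side is less than $\gamma Nd$ whenever $d>\frac12\sqrt{\delta_*\delta}$, which proves (b). ∎

### A.2 Proof of Lemma 2

This is the usual model selection argument (Birgé and Massart, 2001). Condition on $U$ and put $\xi=G-\Theta$. For fixed $Z$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle\xi,Z-\Theta\rangle|>t\|Z-\Theta\|\big)\le2e^{-t^2}.$$

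A tree matrix with cost $q\ge n$ and norm at most $n$ is specified by an order, a tree, the ranks, and at most $q$ numbers in $[-n,n]$. These numbers are the constants and the entries of the low-rank factors. Rounding them to multiples of $n^{-10}$ moves $Z$ by at most $1/n$ in norm, and leaves at most $n^{Cq}$ possibilities.

Take a union bound over these possibilities and over $q$. Since $\|\xi\|\le n$, except with probability $n^{-5}$ we have
$$|\langle\xi,Z-\Theta\rangle|\le C\sqrt{L\,\mathrm{cost}(Z)}\,(\|Z-\Theta\|+1)\quad\text{for all such }Z.$$
The arithmetic-geometric mean inequality gives the first claim.

On each terminal cell, $\widehat Z$ is a mean or a truncated singular value decomposition of $G$. Thus $\|\widehat Z\|\le\|G\|\le n$. Expand the inequality that defines the minimizer in (1), and apply the first claim to both $\widehat Z$ and $Z$. This gives the second claim. ∎

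### A.3 Proof of Lemma 3

Let $W_{ij}=w(U_i,U_j)$, including the diagonal, so that $\|W-\Theta\|^2\le n$. Let $j_0\ge1$ be the greatest depth at which all blocks have size at least $m$. These blocks have size at most $2m$. For the analysis, reorder each of them by the true $U_i$. This leaves the blocks at depths up to $j_0$ unchanged as sets.

*Overlap.* The *hull* of a block is the smallest closed interval containing its $U_i$. Suppose that $y$ lies in the hulls of several blocks in one half, at a common depth between $1$ and $j_0$. Each node in a block strictly between the first and last of these follows a node with position at least $y$, and precedes one with position at most $y$. So it lies within $\delta$ of $y$. There are at most $m$ such nodes, hence at most three such blocks per half.

At depths beyond $j_0$, blocks with the same ancestor at depth $j_0$ have disjoint hulls. Thus every point lies in at most six hulls at each depth.

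For a cell $Q$, let $t(Q)$ be the number of nonconstant rows plus the number of nonconstant columns of $W_Q$. If row $i$ is nonconstant on a block, the hull of that block contains a jump point of $w(U_i,\cdot)$. At each depth, therefore,
$$\sum_Qt(Q)\le12\,\Sigma.\tag{6}$$

*One cell.* The matrix $W_Q$ equals a constant outside at most $2t(Q)^2$ entries. To see this, suppose first that all rows or all columns are nonconstant. The sides of $Q$ differ by at most one, so $Q$ has at most $2t(Q)^2$ entries. Otherwise, all constant rows and columns share one value. The exceptions then lie where a nonconstant row meets a nonconstant column.

*The tree.* Fix $\theta\ge4$. Starting at the root, split a cell exactly when $t(Q)\ge\theta$, and fill each terminal cell with the constant just found. There are $O(L)$ depths. By (6), there are at most $1+C\Sigma L/\theta$ terminal cells, and the squared distance to $W$ is at most
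$$2\theta\sum_{Q\text{ terminal}}t(Q)\le C\theta\Sigma L.$$

Now undo the reordering. A cell at depth $j_0$ that was divided into $q$ constant pieces has rank at most $q$ in any order. We treat it as a single terminal cell, at cost at most $4mq$. The result is a tree matrix for the given order, with
$$\|Z-\Theta\|^2+L\,\mathrm{cost}(Z)\le C\big(nL+\theta\Sigma L+m\Sigma L^2/\theta\big).$$
Choose $\theta=\sqrt{mL}$. For the true order, (6) holds without any reordering. Every terminal cell then costs $1$, and we choose $\theta=4$. ∎

### A.4 Proof of Theorem 1

Each call to Sort uses edges that played no part in ordering its reference set, so Lemma 1 applies to all $2T$ calls. The initial order is $1$-accurate. If $r<\infty$, then after $T$ calls the accuracy is at most $\delta_*n^{2^{-T}}\le e\delta_*$. Together with part (a), this shows that both halves are $\delta$-accurate with $n\delta\le Cr_n^2L^2$.

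By (4), Lemma 3 applies with $m=\lceil Cr_n^2L^2\rceil$. Lemma 2 then gives
$$\|\widehat\Theta-\Theta\|^2\le C(nL+\Sigma\,r_nL^{5/2})$$
except with probability $n^{-4}$. Finally, $\mathbb E\Sigma\le ns$, and the squared error never exceeds $n^2$. ∎

### A.5 Proof of Theorem 2

For the upper bound, minimize (1) over all orders as well. Apply Lemma 2 and the last part of Lemma 3.

For the lower bound, start from $w_0=\frac12+\frac18\mathbf 1\{x+y>1\}$. Divide $[0,1]$ into $n$ equal intervals, each with a local coordinate in $[-2,2]$. Put $q=\lfloor(s-1)/8\rfloor$. On each product of two intervals at cyclic distance between $1$ and $q$, add
$$\pm\tfrac18\operatorname{sign}(tt')\,\mathbf 1\big\{\big||t|-1\big|+\big||t'|-1\big|<1\big\}.$$
The signs are independent and uniform, subject to symmetry.

This pattern has zero marginals and covers half its square. It contributes at most $4$ to each of the two constants in Condition 3. Each row meets $2q$ patterns, and $8q+1\le s$. So all these graphons belong to $\mathcal W(s,r)$ and have $g'=1/8$.

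Fix $i\ne j$. With probability $(q/n)(1-2/n)^{n-2}\ge cs/n$, the point $(U_i,U_j)$ is in the support of a pattern and no other node lies in its two intervals. Given $U$, the sign of that pattern then affects only $G_{ij}$, with likelihood ratio in $[1/2,2]$. The posterior variance of $\Theta_{ij}$ is at least $c$. Summing over pairs proves the bound. ∎

### A.6 Proof of Lemma 4

Since $s\le r_n\le40v$, the definitions give
$$\frac s{800}\le Kv\beta\le\frac s{400},\qquad K\beta\le\frac1{10},\qquad K\omega\le\frac s{400},\qquad\beta\le\omega\le n^{-1/2}.\tag{7}$$
Hence the slots are disjoint and $K\le n$. The map $z$ is continuous, sends $[0,1/2)$ into itself, and is the identity on $[1/2,1]$. Both indicators in (3) vanish on the support of $X$, and $|X|\le2a$. This gives the range of $w$.

On a slot, $z$ has three linear pieces, with absolute slopes between $3b$ and $5b$. Let $\rho$ be the density of $z(U_1)$, and let $\rho_\sigma$ be the contribution of slot $\sigma$. Almost everywhere,
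$$\frac1{5b}\mathbf 1\{|y-c_\sigma|\le\omega\}\le\rho_\sigma(y)\le\frac1b\mathbf 1\{|y-c_\sigma|\le2\omega\}.\tag{8}$$
At most $16K\omega+1$ centers lie within $2\omega$ of any point. Thus $\rho\le1+16K\beta+1/b\le4$.

*Degrees.* Each slot has exactly $v$ outgoing arcs, and $\omega=4av\beta$. For $x<1/2$, (2) gives
$$g(x)=\tfrac12+\tfrac18z(x)-\tfrac12av\beta\,\phi(x)=\tfrac12+\tfrac18x.$$
For $x>1/2$, we have $g'(x)=(1+\rho(1-x))/8\in[1/8,5/8]$. The function $g$ is continuous at $1/2$.

*Sparsity.* The in-degree of a slot is binomial with mean $v$. Except with probability $ne^{-v/3}$, all in-degrees are at most $2v$. Assume this.

A row in a slot has at most $2$ jumps per outgoing arc, $4$ per incoming arc, and one more. This totals at most $10v+1\le r$. Other rows with $x<1/2$ have at most one jump. A row with $x\ge1/2$ has at most $3(16K\omega+1)+2\le5+s/8\le r$ jumps. Therefore
$$\int J\le5+s/8+10vK\beta\le s.$$

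When $x$ moves to $x'$, the two indicators in (3) change on sets of measure at most $20b|x-x'|$ and $|x-x'|$. The diamonds have sides of slope $\pm1$, so $X$ changes on a set of measure at most $10v|x-x'|$. Since $20b+1+10v\le r$, Condition 3 holds. ∎

### A.7 Proof of Lemma 5

We have $\pi_1(\sigma)=(\rho_\sigma/\rho)(z(U_1))$. By (8), $\Gamma(\sigma,\sigma')=0$ unless the two centers are within $4\omega$. This leaves at most $Ch$ nonzero entries per row.

By Cauchy–Schwarz, it suffices to bound $\Gamma(\sigma,\sigma)=n\int\rho_\sigma^2/\rho$. Off the slots $\rho\ge1$, so that part of the integral is at most $4\omega/b^2=4/n$.

The support of $\rho_\sigma$ meets at most $Ch$ slots. Every point of a slot is within $\omega$ of at least $1+\lfloor2K\omega\rfloor\ge h/2$ centers, so $\rho\ge h/(10b)$ there. The remaining part of the integral is therefore at most
$$Ch\beta\cdot\frac{b^{-2}}{h/b}=\frac Cn.$$

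Finally, $b\le v\le n^{1/4}/20$ and (7) give
$$hpv=\frac{v^2}K+v^2\omega\le\frac{800v^3b}{sn}+\frac{v^2b^2}n\le1,\qquad h\le1+\frac s{400}\le v.\qquad∎$$

### A.8 Proof of Lemma 6

The edges revealed in $\mathcal F$ have probabilities determined by the apparent positions. Given $\mathcal F$, the positions $U_i$ and the arc choices are therefore mutually independent. The arc choices keep their prior law, and $U_i\in\sigma$ with probability $\pi_i(\sigma)$.

*Step 1: expanding a cumulant.* Let $|\alpha|=d\le D$, and add to $\alpha$ a distinguished edge $e_0=\{1,2\}$. A *marking* $\mu$ gives each of these $d+1$ edges an orientation $(i,j)$ and an arc $(\sigma,\sigma')$. We say that it assigns $\sigma$ to $i$ and $\sigma'$ to $j$. By multilinearity, $\kappa_\alpha$ is $(-a)^{d+1}$ times the sum, over markings, of the joint cumulants of the variables $A_{\sigma\sigma'}\psi_{\sigma\sigma'}(U_i,U_j)$.

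Call two marked edges *linked* if they share a node, or if their arcs have the same tail and have heads in the same district. The cumulant vanishes unless these links connect all the edges, since otherwise the variables split into two independent groups.

Each variable is bounded in absolute value by $A_{\sigma\sigma'}\mathbf 1\{U_i\in\sigma\}\mathbf 1\{U_j\in\sigma'\}$. The expectation of a product of such indicators is either zero or the product of the probabilities of the distinct indicators. In the moment expansion of the cumulant, every product of moments is thus bounded in absolute value by
$$\mathrm{wt}(\mu)=p^{\#\text{distinct arcs}}\prod_{\text{distinct assignments }(i,\sigma)}\pi_i(\sigma).$$
The absolute coefficients in that expansion sum to at most $(d+1)^{d+1}$. Hence
$$\kappa_\alpha^2\le a^{2d+2}(d+1)^{2d+2}\sum_{\mu\text{ connected}}\ \sum_{\mu'}\mathrm{wt}(\mu)\,\mathrm{wt}(\mu').\tag{9}$$

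*Step 2: adding one edge at a time.* If $\mu$ is connected, its edges can be listed as $e_0,e_1,\dots,e_d$ so that each edge after $e_0$ is linked in $\mu$ to an earlier one. We bound the expected total weight of all such doubly marked lists.

For $e_0$ alone, the total is
$$4p^2\Big(\mathbb E\Big[\big(\textstyle\sum_\sigma\pi_1(\sigma)\big)^2\Big]\Big)^2\le4p^2(K\beta)^2=4v^2\beta^2.$$

Fix a list and the apparent positions of its nodes. Put $u=2(D+1)$. The list has at most $u$ nodes, and each marking has at most $u$ arcs and $u$ assignments. We sum the factor by which the weight is multiplied over all choices of one more doubly marked edge, averaging over the apparent positions of new nodes. There are four choices of orientations. The other contributions are as follows.

- For an old node, summing over its slot in one marking contributes at most $u+1$. Repeated assignments have factor $1$, and new ones have total factor at most $1$.
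- A new node, assigned $\sigma$ in $\mu$ and $\sigma'$ in $\mu'$, contributes at most $\Gamma(\sigma,\sigma')$ after summing over its index.
- An old arc contributes $1$, and a new arc contributes $p$.

There are three cases.

*No new node.* The sum is at most $4u^2(u+1)^4$.

*One new node.* Choosing the old node, its two slots and the orientations contributes at most $4u(u+1)^2$. In each marking, at most $u$ slots for the new node give an old arc. By Lemma 5, the sum over the two slots of the new node is at most
$$C(u^2+2uhp+Khp^2)\le Cu^2,$$
because $Khp^2=hpv\le1$.

*Two new nodes.* The link in $\mu$ must be through an arc, so there are at most $u$ choices of tail and district. A district has $1/p$ slots, so summing the arc factor over the head gives at most $u+1$. Given these slots, Lemma 5 leaves at most $Ch^2$ pairs of slots in $\mu'$, each with node factors at most $C$. Their arc factors sum to at most $u+Ch^2p\le Cu$.

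In every case the sum is at most $CD^6$. By induction, lists with $d$ added edges have expected total weight at most $4v^2\beta^2(CD^6)^d$.

*Step 3: summing over $d$.* Since $(d+1)^{2d+2}\le(16D^2)^d$, (9) gives
$$\mathbb E\sum_{|\alpha|\le D}16^{|\alpha|}\kappa_\alpha^2\le4a^2v^2\beta^2\sum_{d\ge0}(Ca^2D^8)^d.$$
Here $C$ does not depend on $c_0$. Choose $c_0$ so that $Cc_0^2\le1/2$. ∎

### A.9 Proof of Theorem 3

If $r_n<C_1D^4L$, the claim follows from the lower bound in A.5, whose graphons have $g'=1/8$. Otherwise, draw $w$ from (3).

*Step 1: the cumulant inequality.* Condition on $\mathcal F$. The unrevealed edges are Bernoulli with means $\frac12+X_e$, independently given $X=(X_e)$, and $|X_e|\le1/4$. Every polynomial $f$ of degree at most $D$ in these edges satisfies
$$(\mathbb E[fX_{12}])^2\le\mathbb E[f^2]\sum_{|\alpha|\le D}16^{|\alpha|}\kappa_\alpha^2.\tag{10}$$
This is the bound of Schramm and Wein (2022) for binary observations. We include a short derivation.

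Write $f$ as a multilinear polynomial in $y_e=2G_e-1$. With probability $1/2$, let $y_e$ equal an independent uniform sign $\varepsilon_e$. Otherwise let it be a sign with mean $4X_e$. This gives the correct law, and $\mathbb E[f\mid\varepsilon,X]=f(\varepsilon/2+2X)$. Jensen's inequality and Parseval's identity yield
$$\mathbb Ef^2\ge\sum_\alpha4^{-|\alpha|}\big(\mathbb E(\partial_\alpha f)(2X)\big)^2.$$
The moment-cumulant formula, applied to each monomial, yields
$$\mathbb E[fX_{12}]=\mathbb E[f(2X)X_{12}]=\sum_\alpha2^{|\alpha|}\kappa_\alpha\,\mathbb E(\partial_\alpha f)(2X).$$
Cauchy–Schwarz proves (10).

*Step 2: the average risk.* If $U_1,U_2<1/2$, then $\Theta_{12}=\frac12+X_{12}$. Otherwise $X_{12}=0$. Which case occurs is determined by $\mathcal F$. Apply (10) to $f=\widehat\Theta_{12}-\frac12$, average over $\mathcal F$, and use Lemma 6:
$$\mathbb E(\widehat\Theta_{12}-\Theta_{12})^2\ge\mathbb EX_{12}^2-8a^2v^2\beta^2.$$

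Each patch has area $\beta^2/4$. Counting arcs between distinct slots whose reverse arc is absent gives
$$\mathbb EX_{12}^2\ge\tfrac14a^2\beta^2K(K-1)p(1-p)\ge\tfrac18a^2Kv\beta^2.$$
By Lemma 5, $v/K=p\le1/v$, which tends to zero. Using (7), we conclude that
$$\mathbb E(\widehat\Theta_{12}-\Theta_{12})^2\ge ca^2Kv\beta^2\ge c\,\frac{a^2sb}n\ge c\,\frac{s\,r_n}{D^{12}n}.\tag{11}$$
The same argument applies to every pair $i\ne j$.

*Step 3: restricting to the class.* We may assume that the worst-case MSE is at most $1$. Under the graphon $w_0$ of A.5, each $\widehat\Theta_{ij}$ then has second moment at most $4n^2$. The same bound holds conditionally on some value of $U$.

Expand $\widehat\Theta_{ij}$ in the orthonormal product basis for that value of $U$. There are at most $n^{2D}$ basis functions of degree at most $D$, each bounded by $3^{D/2}$. Thus $\widehat\Theta_{ij}^2\le n^{6D}$ on every graph.

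By Lemma 4, draws outside $\mathcal W(s,r)$ contribute at most $4n^{6D+1}e^{-v/3}$ to the left side of (11). This is at most $n^{-2}$ when $C_1$ is large. It is negligible because $b\ge1$ and $a\ge1/(4v)$ imply $a^2sb/n\ge n^{-3/2}$. Summing over pairs, some draw in $\mathcal W(s,r)$ has $\mathrm{MSE}\ge c\,s\,r_n/(D^{12}n)$. ∎
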